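# Online Laplacian Representations Suffice for Efficient Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Several successful reinforcement learning agents explore by repeating a cycle. They learn the Laplacian representation of their current behavior, train options that ascend its coordinates, and use those options to collect new data. Existing theory for online Laplacian learning takes the policy sequence as given, and so leaves open whether this cycle explores. We prove that a version of it does. With $A$ actions, fix a level $\lambda>1-1/A$, and suppose that each Laplacian encountered has at most $d$ eigenvalues below $\lambda$. Given suitably expressive function classes and oracles for fitting them, the cycle finds a behavior that covers every policy and supports near-optimal control for any reward. The number of episodes is polynomial in $d$ and has no explicit dependence on the number of states, on eigengaps, on mixing times, or on minimum visitation probabilities. The graph drawing loss need only be minimized to accuracy of order $1/A$. The level $1-1/A$ is sharp, although a much lower level suffices when actions have a weak effect. We also show that a frozen representation can leave coverage exponentially poor, even when its eigenvectors are exact.

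## 1 Introduction

Representation learning and exploration depend on each other. An agent can only represent the part of the environment that it has seen, and it uses its representation to decide where to go next.

The Laplacian representation embeds states through the eigenvectors of the transition graph that have the smallest eigenvalues (Mahadevan & Maggioni, 2007). It can be learned from sampled transitions by minimizing a graph drawing objective (Wu et al., 2019). Each coordinate defines an *eigenoption*, a policy rewarded for increasing that coordinate (Machado et al., 2017). Alternating between learning the representation and running its eigenoptions gives the representation-driven option discovery cycle (Machado et al., 2023). Online versions of this cycle perform well on hard exploration tasks, including Atari games (Klissarov & Machado, 2023; Lintunen & Machado, 2026).

Motivated by such agents, Ahmed et al. (2025) asked whether the representation can be learned with guarantees while the policy changes. They introduced the Asymmetric Graph Drawing Objective (AGDO) and gave an average stationarity bound under bounded policy drift. Their bound grows with the number of states and with the inverse of the smallest stationary probability, which is exponentially small in hard exploration problems. It also does not describe how the representation affects the policy. There is reason to doubt that this effect is helpful in general. The Laplacian ignores action labels, symmetrizes time, and depends on a behavior that has not yet explored.

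We analyze the closed loop. The main observation is that *the density ratio between a poorly covered policy and the behavior is a smooth function on the behavior's graph*. Its Rayleigh quotient is at most about

$$\lambda_\star=\min\{1-1/A,\;2\chi\},$$

where $\chi$ measures how much one action can change the next-state distribution. A failure of coverage is therefore visible to the eigenvectors below any level $\lambda>\lambda_\star$. We show that it remains visible to a coarse AGDO solution learned from samples, and that eigenoptions remove all such failures in polynomially many rounds (Theorem 1). To our knowledge, this is the first polynomial sample complexity guarantee for exploration with learned Laplacian eigenoptions. We then show that the level $1-1/A$ cannot be lowered (Theorem 2) and that the online updates cannot be dropped (Theorem 3).

## 2 Literature Review

This section places the result among work on Laplacian methods and on provably efficient exploration.

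**Laplacian Representation Learning.** Wang et al. (2021) and Gomez et al. (2024) modified the objective of Wu et al. (2019) to recover individual eigenvectors for a fixed policy. Ahmed et al. (2025) studied a drifting policy. Giorgi et al. (2026) bounded the value approximation error of learned Laplacian features in terms of graph connectivity. These results do not address the collection of exploratory data.

**Laplacian-Based Options.** Jinnai et al. (2019) choose options that improve a spectral bound on the cover time of a given graph. For unknown environments with function approximation, the evidence has been empirical (Klissarov & Machado, 2023; Lintunen & Machado, 2026). Our algorithm shares the main design choices of the latter agent: a stop-gradient objective, two options per coordinate, random termination, and off-policy value learning.

**Provably Efficient Exploration.** Algorithms that build a collection of exploratory policies are known for block MDPs (Misra et al., 2020) and low-rank MDPs (Agarwal et al., 2020; Mhammedi et al., 2023). Ren et al. (2023) regard state-only, policy-dependent spectral features as a limitation, and replace them by state-action features with an optimism bonus. The closest general result is due to Amortila et al. (2024). Their model-based method handles coverable MDPs given a model class. Their model-free method assumes pushforward coverability and learns ratios of transition probabilities to occupancies.

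Our spectral condition follows from either low rank or pushforward coverability. It also survives arbitrary contamination of the dynamics at a rate that does not shrink with the horizon or the target accuracy. Our function class assumptions differ from those above, and we do not improve the known rates for low-rank MDPs.

**Related Proof Techniques.** The number of small Laplacian eigenvalues is the threshold rank of Arora et al. (2010). Relations between control cost and Dirichlet energy go back to Donsker & Varadhan (1975), and Lemma 1 is a discrete energy estimate in that spirit. Lemma 2 adapts the clipped occupancies of Huang et al. (2023). Our measure of progress is the cumulative reachability of Xie et al. (2023).

## 3 Preliminaries

**Notation.** For a measure $\kappa$, a function $f$ and a kernel $P$, we write $\kappa(f)=\sum_s\kappa(s)f(s)$ and $(\kappa P)(s')=\sum_s\kappa(s)P(s,s')$. Inequalities between functions, measures and kernels are entrywise. We write $x_+=\max\{x,0\}$.

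**Reinforcement Learning.** We consider a reward-free Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathcal T,\mu_0)$ with $A=|\mathcal A|\ge2$. The state space is finite but may be arbitrarily large. States unreachable from $\mu_0$ are removed. The agent may end an episode and restart from $\mu_0$ at any time.

A policy with horizon $H$ is a sequence $\pi=(\pi_0,\dots,\pi_{H-1})$ of maps $\mathcal S\to\Delta(\mathcal A)$, with transition kernels $P^{\pi_h}$. Its occupancy is

$$q^\pi(s)=\sum_{h=0}^{H-1}\Pr{}^\pi(s_h=s).$$

Let $P$ be the kernel of the uniformly random policy, and define

$$\chi=\max_{s,a}\sum_{s':P(s,s')>0}\frac{(\mathcal T(s'|s,a)-P(s,s'))^2}{P(s,s')},\qquad \lambda_\star=\min\{1-1/A,\;2\chi\}.$$

**Laplacian Representation.** An option restarts from $\mu_0$ and follows a policy for a uniformly random number of steps in $\{0,\dots,H-1\}$. For a list $\mathcal O=(\pi^1,\dots,\pi^t)$ of option policies, let

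$$\nu=\frac12\mu_0+\frac1{2tH}\sum_{j=1}^tq^{\pi^j},$$

with $\nu=\mu_0$ when $t=0$. At each decision, the *behavior* takes a uniformly random action with probability $1-\eta$. Otherwise it draws a state from $\nu$, by restarting or by running an option. Its kernel and stationary distribution are

$$P_{\mathcal O}(s,s')=(1-\eta)P(s,s')+\eta\nu(s'),\qquad \rho=\rho_{\mathcal O}=\eta\sum_{j\ge0}(1-\eta)^j\nu P^j .$$

One episode of expected length at most $H+1/\eta$ gives an exact sample from $\rho$. We have $\rho>0$ and

$$\mu_0\le\frac2\eta\rho,\qquad \sum_{j=1}^tq^{\pi^j}\le\frac{2tH}{\eta}\rho,\qquad(1-\eta)\rho P\le\rho.\tag{1}$$

Inner products and norms of functions are taken in $L^2(\rho)$. Following Wu et al. (2019), the Laplacian is $L=L_{\mathcal O}=I-(P_{\mathcal O}+P_{\mathcal O}^*)/2$, so that

$$\langle u,Lu\rangle=\|u\|^2-\langle u,P_{\mathcal O}u\rangle=\tfrac12\,\mathbb E_{s\sim\rho,\;s'\sim P_{\mathcal O}(s,\cdot)}\,(u(s)-u(s'))^2 .$$

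Let $d_{\mathcal O}(\lambda)$ be the number of eigenvalues strictly below $\lambda$. Let $\phi(s)$ be the vector of values at $s$ of the corresponding orthonormal eigenvectors.

**Learning the Laplacian Representation.** AGDO is the sum over $i$ of the losses $\ell_i(u_i)$, where

$$\ell_i(u)=\langle u,Lu\rangle+b\sum_{j<i}\langle u,u_j\rangle^2+\frac b2\big(\|u\|^2-1\big)^2 .\tag{2}$$

The stop-gradient operator holds $u_1,\dots,u_{i-1}$ fixed in $\ell_i$. Following the sequential interpretation of Gomez et al. (2024), we fit the coordinates one at a time. The empirical loss $\hat\ell_i$ replaces each expectation in (2) by an average over sampled pairs $(s,s')$, using the squared-difference form for the first term.

**Learning the Options.** Given a reward $r:\mathcal S\times\mathcal A\to[0,1]$, fitted Q-iteration (FQI) sets $V_H=0$ and proceeds through $h=H-1,\dots,0$. At each step it draws $n$ fresh triples $(s,a,s')$ with $s\sim\rho$ and $a$ uniform. It fits $g_h(s,a)$ to $V_{h+1}(s')$ by least squares and sets

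$$Q_h=r+\min\{g_h,\,H-1-h\},\qquad V_h(s)=\max_aQ_h(s,a).$$

It returns $V_0$ and the greedy policy $\hat\pi$. Its error function is

$$\Delta(s)=\max_{h,a}\big|Q_h(s,a)-r(s,a)-\mathcal TV_{h+1}(s,a)\big|\le H-1,$$

where $\mathcal TV(s,a)=\sum_{s'}\mathcal T(s'|s,a)V(s')$.

For a state function $r$, the usual eigenoption rewards $r(s_{h+1})-r(s_h)$ have expected sum $q^\pi(r)/H-\mu_0(r)$ under our random termination. Running FQI with reward $r$ therefore trains the eigenoption of $r$.

## 4 Exploration with the Online Laplacian Representation

We first state the goal, the algorithm and the assumptions. We then analyze one round, and finally the whole cycle. All proofs are in Appendix A.

### 4.1 Problem Definition

A distribution $\rho$ is an **$(M,\epsilon)$-cover** if

$$q^\pi(U)\le M\rho(U)+\epsilon H\qquad\text{for every policy }\pi\text{ and every }U\subseteq\mathcal S.$$

The goal is to find a behavior whose stationary distribution is such a cover with polynomial $M$.

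Fix a level $\lambda\in(\lambda_\star,1]$, a rate $0<\eta\le(\lambda-\lambda_\star)/15$, a barrier coefficient $b\ge2$, an integer $d\ge1$, and $\epsilon,\delta\in(0,1)$. The choice $\lambda=1-1/(2A)$, $\eta=1/(30A)$ is valid in every MDP. Define

$$\tau=\lambda-\frac{\lambda^2}{2b},\qquad k=\Big\lceil\frac d\eta\Big\rceil,\qquad\gamma=\sqrt{\frac{\eta}{bk}},\qquad v=\frac{\gamma\eta\epsilon}{2A},\qquad C=\frac{3H^2d}{\eta^3},$$

$$N=\Big\lceil\frac{16H^2C}{v^2}\Big\rceil,\qquad R=4N,\qquad B=\eta R,\qquad M=\frac{\epsilon B^2}{2A},\qquad\xi=\frac{\epsilon\gamma^2}{32HAR^2}.$$

Here $k$ bounds the number of coordinates, $R$ bounds their values, and $N$ bounds the number of options.

> **Algorithm 1** Online AGDO with eigenoptions
>
> 1. Set $\mathcal O=\emptyset$. For $t=0,\dots,N$, perform steps 2–4.
> 2. For $i=1,2,\dots$, draw $n$ fresh pairs from the behavior and find $u_i\in\mathcal F$ minimizing $\hat\ell_i$ to within $\eta$. If $\hat\ell_i(u_i)>\tau-2\eta$, discard $u_i$ and go to step 3. Otherwise keep $u_i$, and abort if $i>k$.
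> 3. For each kept $u_i$ and each sign, run FQI with reward $(\pm u_i)_+/R$. Its *score* is the average of $V_0$ over $n$ fresh initial states.
> 4. If no score exceeds $v/2$, **return** $\mathcal O$. Otherwise append the greedy policy with the highest score to $\mathcal O$.
> 5. Abort if no round has returned.

The algorithm uses no visit counts, density model, or optimism bonus. We take the positive part of each coordinate so that arbitrary encoder outputs on unseen states cannot cancel the reward for reaching them. Viewed as a policy over actions and options, the behavior drifts by at most $\eta/(t+1)$ in $\ell_1$ in round $t$. It thus satisfies the drift condition of Ahmed et al. (2025).

The following assumptions are required at every fit that the algorithm makes. The classes may depend on anything observed before the batch used for that fit. Let $p\ge1$.

**Assumption 1.** *The encoder class $\mathcal F$ consists of functions $\mathcal S\to[-R,R]$ and has pseudo-dimension at most $p$. If some $u:\mathcal S\to[-B,B]$ has $\ell_i(u)\le\tau-5\eta$, then some $u'\in\mathcal F$ has $\ell_i(u')\le\tau-4\eta$.*

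**Assumption 2.** *The regression class $\mathcal G$ consists of functions $\mathcal S\times\mathcal A\to[0,H]$ and has pseudo-dimension at most $p$. Some $g\in\mathcal G$ satisfies $\mathbb E\,(g(s,a)-\mathcal TV_{h+1}(s,a))^2\le\xi$, where $s\sim\rho$ and $a$ is uniform.*

Assumption 1 holds whenever the encoder can match the loss of the best $B$-bounded function to within $\eta$. This tolerance does not depend on $H$, $d$ or $\epsilon$. The encoder need not represent the true eigenvectors, which can be exponentially large on rare states. Assumption 2 is the usual approximate Bellman completeness condition. Both hold in every tabular MDP with $p=|\mathcal S|A$. Section 5 verifies them for block and low-rank MDPs.

### 4.2 Analysis of a Single Round

A *subflow* of a policy $\pi$ is a sequence of nonnegative measures $\kappa_0,\dots,\kappa_{H-1}$ with $\kappa_0\le\mu_0$ and $\kappa_{h+1}\le\kappa_hP^{\pi_h}$. It describes running $\pi$ while discarding some trajectories. Its *density* is $w=\sum_h\kappa_h/\rho$. The ratio $q^\pi/\rho$ is one example.

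**Lemma 1.** *If the density $w$ of a subflow satisfies $\|w\|^2\ge2/\eta^3$, then*

$$\langle w,Lw\rangle\le(\lambda_\star+4\eta)\|w\|^2\le(\lambda-11\eta)\|w\|^2,\tag{3}$$

$$11\eta\,\|w\|^2\le\Big\|\sum_s\rho(s)w(s)\phi(s)\Big\|_2^2\le\|w\|^2 .\tag{4}$$

For $w=q^\pi/\rho$, the quantity $\|w\|^2$ is the second-moment concentrability of $\pi$. By (4), whenever it is large, it is comparable to the squared norm of the expected sum of Laplacian features along $\pi$.

The full ratio may be concentrated on states that the behavior never samples. The next lemma provides a bounded substitute.

**Lemma 2.** *If $\rho$ is not an $(M,\epsilon)$-cover, then some subflow has a density $w$ that satisfies (3), $\|w\|\ge vR/\gamma$, and $\|w\|_\infty\le B\|w\|$.*

The remaining analysis uses the samples only through the following event.

**Lemma 3.** *Let $n=\lceil cH^4\xi^{-2}(p+\log(NkH/\delta))\rceil$ for a sufficiently large absolute constant $c$. With probability at least $1-\delta$, the following hold throughout the run:*

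*(a) $|\hat\ell_i(u)-\ell_i(u)|\le\eta$ for every $u\in\mathcal F$ with $\min\{\hat\ell_i(u),\ell_i(u)\}\le1$;*

*(b) every call to FQI has $\|\Delta\|\le\gamma\sqrt\epsilon/(4R)$;*

*(c) every score is within $v/8$ of $\mu_0(V_0)$.*

On this event, AGDO detects every bounded smooth function, even if its coordinates are far from individual eigenvectors.

**Lemma 4.** *On the event of Lemma 3:*

*(a) every kept coordinate has $\|u_i\|^2\le2$;*

*(b) if $d_{\mathcal O}(\lambda)\le d$, then step 2 does not abort;*

*(c) if step 2 does not abort, then every $f$ with $\|f\|=1$, $\|f\|_\infty\le B$ and $\langle f,Lf\rangle\le\lambda-11\eta$ satisfies $|\langle f,u_i\rangle|\ge\gamma$ for some kept $u_i$.*

Before coverage is achieved, FQI need not find an optimal eigenoption. The following bounds require no coverage and are all that we use.

**Lemma 5.** *For FQI with a state reward $r$, and for the density $w$ of any subflow,*

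$$\langle w,r-\Delta\rangle\le\mu_0(V_0)\le q^{\hat\pi}(r+\Delta).$$

### 4.3 Analysis of the Online Cycle

Let $\bar q_t(s)=\max_{j\le t}q^{\pi^j}(s)$, with $\bar q_0=0$. Its total mass measures how much of the state space the options reach. The spectrum limits the growth of this mass.

**Lemma 6.** *If $\mathcal O$ has length $t$ and $d_{\mathcal O}(\lambda)\le d$, then $\bar q_t(\mathcal S)\le\|\bar q_t/\rho\|\le\sqrt{tC}$.*

We will show that every appended option increases this mass by a fixed amount. Linear growth eventually contradicts the square-root bound, which gives the main result.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $n$ as in Lemma 3. With probability at least $1-\delta$, the following hold.*

*(a) If the algorithm returns $\mathcal O$, then $\rho_{\mathcal O}$ is an $(M,\epsilon)$-cover.*

*(b) If every list formed during the run has $d_{\mathcal O}(\lambda)\le d$, then the algorithm returns, with fewer than $N=O(bA^2H^4d^2\eta^{-7}\epsilon^{-2})$ options.*

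*(c) Fix any reward $r:\mathcal S\times\mathcal A\to[0,1]$. After the algorithm returns, one further call to FQI satisfying Assumption 2 gives a policy whose expected $H$-step return is within $3\epsilon H^2$ of optimal.*

*The run makes $O(Nk)$ scalar AGDO fits and $O(NkH)$ regressions. It uses*

$$O(NkHn)=\operatorname{poly}(d,A,H,b,1/\eta,1/\epsilon)\cdot\big(p+\log(1/\delta)\big)$$

*episodes.*

Part (a) needs no spectral assumption, so the stopping test certifies coverage. An unknown $d$ can therefore be handled by doubling after each abort, provided the assumptions hold for each guess. The polynomial has high degree, including a factor $\epsilon^{-12}$, and we have not optimized it.

## 5 Scope and Tightness Analysis

We now give classes of MDPs that satisfy the hypotheses, and then examine which parts of the algorithm are needed.

**Number of Small Eigenvalues.** The following bounds hold for all behaviors.

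**Proposition 1.** *Suppose $\mathcal T=\mathcal T_0+\mathcal T_1$, where both parts are nonnegative and every row of $\mathcal T_1$ has mass at most $\beta$. Let $\theta=1-\lambda-\sqrt\beta$. For every list $\mathcal O$:*

*(a) if $\mathcal T_0$ has rank $d_0$ and $\theta\ge0$, then $d_{\mathcal O}(\lambda)\le1+d_0$;*

*(b) if $\mathcal T_0(\cdot|s,a)\le C_0\mu$ for one distribution $\mu$ and all $(s,a)$, and $\theta>0$, then $d_{\mathcal O}(\lambda)\le1+C_0/\theta^2$.*

When $\beta=0$, the condition in (b) is pushforward coverability. With $\lambda=1-1/(2A)$, any contamination of mass $\beta\le1/(16A^2)$ gives $\theta\ge1/(4A)$. Such contamination can destroy both classical conditions. If $\mathcal T_1$ is $\beta>0$ times a permutation of the states, then in case (a) the rank of $\mathcal T$ is at least $|\mathcal S|-d_0$, and its pushforward coverability is at least $\beta|\mathcal S|$.

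**Function Classes.** Standard realizability conditions imply both assumptions.

**Proposition 2.** *Suppose $\mathcal T(s'|s,a)=\varphi(s,a)^\top\omega(s')$ in dimension $d_0$, that $\mu_0$ lies in the span of the coordinates of $\omega$, and that $(\varphi,\omega)$ belongs to a known finite set $\Phi$. Then Assumptions 1 and 2 hold for explicit classes with $p=O(d_0+k+\log|\Phi|)$. In a block MDP with $d_0$ latent states, it suffices that $\Phi$ be a set of decoders containing the true one.*

The cycle therefore explores these MDPs in $\operatorname{poly}(d_0,A,H,\log|\Phi|,1/\epsilon,\log(1/\delta))$ episodes, with no reachability or feature normalization condition.

**Necessity of the Level.** The eigenvectors with the very smallest eigenvalues are not enough in general.

**Theorem 2.** *Let $A\ge2$, $\sigma\in(0,1]$ and $0<\lambda<\sigma(1-1/A)$. There is $\alpha>1$ such that, for every $m\ge1$, some MDP with $m+1$ states and $\chi\le\sigma(A-1)$ has the following properties for every $\eta\in(0,1)$:*

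*(a) the only eigenvectors of $L_\emptyset$ with eigenvalue below $\lambda$ are the constants;*

*(b) some state has $\rho_\emptyset(s)\le4\alpha^{-m}$, although a policy visits it within $2m/\sigma$ steps with probability at least $1/2$.*

At such a level, even a cycle with exact eigenvectors has no nonconstant coordinate from which to build its first option. Taking $\sigma=1$ shows that $1-1/A$ is the exact worst-case threshold. Taking $A=2$ shows that the level $2\chi$ is tight up to a factor of four.

**Necessity of Online Updates.** Pretraining under the uniform policy yields two greedy options per eigenvector. This can fail with unlimited data and exact planning.

**Theorem 3.** *Fix $\lambda,\eta\in(0,1)$. For all large $m$, there is a two-action MDP with $O(m^2)$ states and $H=O(m)$ with the following property. For every list $\mathcal O$ of at most $2d_\emptyset(\lambda)$ deterministic policies, some state has $\rho_{\mathcal O}(s)=O(m2^{-m})$, although a policy visits it with probability at least $1-2^{-m}$. The constants depend only on $\lambda$ and $\eta$.*

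For $\lambda>1/2$ and $\eta\le(\lambda-1/2)/15$, Theorem 1 explores the same MDPs in polynomially many episodes.

## 6 Conclusion

We showed that online Laplacian learning and eigenoptions together form a provably efficient exploration method. Its cost is governed by the number of eigenvalues below a level set by the strength of the actions, and coarse representation learning is enough. The result assumes episodic resets and oracles for the empirical fits. It does not show that gradient descent on a neural network implements those oracles. Slowly changing noise that the agent cannot control may also make $d$ large. Extending the guarantee to Laplacians of learned controllable features, as used by Lintunen & Machado (2026), is a natural next step.

## References

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

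M. H. Ahmed, J. Bhargav, and M. Ghasemi. Online Laplacian-based representation learning in reinforcement learning. *ICML*, 2025.

P. Amortila, D. J. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

T. Giorgi, P. Olivieri, K. Jiang, L. Toni, and M. Papini. Impact of connectivity on Laplacian representations in reinforcement learning. arXiv:2603.08558, 2026.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

D. Gomez, M. Bowling, and M. C. Machado. Proper Laplacian representation learning. *ICLR*, 2024.

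D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

A. Huang, J. Chen, and N. Jiang. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.

Y. Jinnai, J. W. Park, D. Abel, and G. Konidaris. Discovering options for exploration by minimizing cover time. *ICML*, 2019.

M. Klissarov and M. C. Machado. Deep Laplacian-based options for temporally-extended exploration. *ICML*, 2023.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

E. M. Lintunen and M. C. Machado. Mastering Atari 2600 games with discovered options. arXiv:2610.03604, 2026.

M. C. Machado, M. G. Bellemare, and M. Bowling. A Laplacian framework for option discovery in reinforcement learning. *ICML*, 2017.

M. C. Machado, A. Barreto, D. Precup, and M. Bowling. Temporal abstraction in reinforcement learning with the successor representation. *JMLR*, 24, 2023.

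S. Mahadevan and M. Maggioni. Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes. *JMLR*, 8, 2007.

Z. Mhammedi, A. Block, D. J. Foster, and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. *NeurIPS*, 2023.

D. Misra, M. Henaff, A. Krishnamurthy, and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

T. Ren, T. Zhang, L. Lee, J. E. Gonzalez, D. Schuurmans, and B. Dai. Spectral decomposition representation for reinforcement learning. *ICLR*, 2023.

K. Wang, K. Zhou, Q. Zhang, J. Shao, B. Hooi, and J. Feng. Towards better Laplacian representation in reinforcement learning with generalized graph drawing. *ICML*, 2021.

Y. Wu, G. Tucker, and O. Nachum. The Laplacian in RL: Learning representations with efficient approximations. *ICLR*, 2019.

T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

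## A Proofs

### A.1 Proof of Lemma 1

*Proof.* Let $\kappa=\sum_h\kappa_h=w\rho$. Define the stationary policy $\bar\pi(a|s)=\sum_h\kappa_h(s)\pi_h(a|s)/\kappa(s)$, taking it to be uniform where $\kappa(s)=0$. Summing the subflow inequalities gives $\kappa\le\mu_0+\kappa P^{\bar\pi}$. Integrating $w\ge0$ against both sides gives

$$\|w\|^2\le\mu_0(w)+\langle w,P^{\bar\pi}w\rangle .$$

By (1) and the hypothesis on $\|w\|$,

$$\mu_0(w)\le\sqrt{\mu_0(w^2)}\le\sqrt{2/\eta}\,\|w\|\le\eta\|w\|^2 .$$

Put $f=w/\|w\|$ and $K(s,s')=(1-\eta)P^{\bar\pi}(s,s')+\eta\nu(s')$. Since $f\ge0$,

$$\langle f,Kf\rangle\ge(1-\eta)^2\ge1-2\eta.\tag{5}$$

We bound $x=\langle f,Lf\rangle=1-\langle f,P_{\mathcal O}f\rangle$ in two ways. First, $K\le AP_{\mathcal O}$, so (5) gives

$$x\le1-(1-2\eta)/A\le1-1/A+\eta.$$

Second, convexity and $P_{\mathcal O}\ge(1-\eta)P$ imply, for every $s$,

$$\sum_{s'}\frac{(K(s,s')-P_{\mathcal O}(s,s'))^2}{P_{\mathcal O}(s,s')}\le\chi .$$

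The rows of $K-P_{\mathcal O}$ sum to zero. Cauchy–Schwarz therefore gives

$$\big|(K-P_{\mathcal O})f(s)\big|^2\le\chi\sum_{s'}P_{\mathcal O}(s,s')\big(f(s')-f(s)\big)^2 .$$

Averaging over $\rho$ yields $\|(K-P_{\mathcal O})f\|^2\le2\chi x$. By (5),

$$x-2\eta\le\langle f,(K-P_{\mathcal O})f\rangle\le\sqrt{2\chi x}\le\chi+x/2 .$$

Thus $x\le2\chi+4\eta$. Together with the first bound, this proves (3).

Let $\Pi$ project onto the eigenvectors with eigenvalue below $\lambda$. The middle term of (4) equals $\|\Pi w\|^2$. Since $L$ is positive semidefinite,

$$\lambda\big(\|w\|^2-\|\Pi w\|^2\big)\le\langle w,Lw\rangle\le(\lambda-11\eta)\|w\|^2 .$$

As $\lambda\le1$, this proves (4). ∎

### A.2 Proof of Lemma 2

*Proof.* Put $D=vR/\gamma=\epsilon B/(2A)$. Then $M=BD$ and $D^2=M\epsilon/(2A)$. Since $\gamma,v\le1$, we have $B\ge D\ge4Nv\ge C\ge2/\eta^3$. In particular, $\mu_0\le M\rho$ by (1).

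Let $\pi$ violate the cover condition. Set $\kappa_0=\mu_0$ and

$$\kappa_h=\min\Big\{\kappa_{h-1}P^{\pi_{h-1}},\;M\rho-\sum_{l<h}\kappa_l\Big\},\qquad1\le h<H.$$

By induction, this is a subflow whose density satisfies $w\le M$. Let

$$\Lambda=\sum_{h=1}^{H-1}\big(\kappa_{h-1}P^{\pi_{h-1}}-\kappa_h\big)(\mathcal S)$$

be the total discarded mass. Each $\kappa_h$ is dominated by the law of $s_h$ and has mass at least $1-\Lambda$. Hence $q^\pi(U)\le M\rho(U)+H\Lambda$ for every $U$, which forces $\Lambda>\epsilon$.

Mass is discarded only at states in $Z=\{s:w(s)=M\}$. Using $P^{\pi_h}\le AP$ and (1),

$$\epsilon<\Lambda\le\sum_h(\kappa_hP^{\pi_h})(Z)\le AM(\rho P)(Z)\le2AM\rho(Z).$$

Therefore $\|w\|^2\ge M^2\rho(Z)>M\epsilon/(2A)=D^2$. It follows that $\|w\|_\infty\le BD\le B\|w\|$. Since $D^2\ge2/\eta^3$, Lemma 1 gives (3). ∎

### A.3 Proof of Lemma 3

*Proof.* We use the following standard bound. A class with range $[-Y,Y]$ and pseudo-dimension at most $p$ has Rademacher average $O(Y\sqrt{p/n})$ on any $n$ points. This follows from Haussler (1995) and Dudley's entropy integral. Composing with $O(Y)$-Lipschitz maps multiplies this average by $O(Y)$ (Ledoux & Talagrand, 1991, Theorem 4.12). If the composed functions are bounded by $O(Y^2)$, symmetrization and McDiarmid's inequality give uniform deviations

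$$O\Big(Y^2\sqrt{(p+\log(1/\delta'))/n}\Big)\tag{6}$$

with probability at least $1-\delta'$.

There are $O(NkH)$ batches, including those of the further call in Theorem 1(c). Conditionally on the past, each batch is i.i.d., and its class and targets are fixed. We apply (6) conditionally to each batch and take a union bound.

(a) Apply (6) with $Y=R$ to $\frac12(u(s)-u(s'))^2$, to $u(s)^2$, and to $u(s)u_j(s)$ for $j<i$. For large $c$, all their averages are accurate to within $\zeta=R^2\xi\le\eta/(32bk)$.

Write $\ell_i(u)=\langle u,Lu\rangle+b\|z\|_2^2$, where

$$z=\big(\langle u,u_1\rangle,\dots,\langle u,u_{i-1}\rangle,\;(\|u\|^2-1)/\sqrt2\big),$$

and let $\hat z$ be the empirical version. Then $\|z-\hat z\|_2\le\zeta\sqrt i$. If either loss is at most $1$, then $z$ or $\hat z$ has norm at most $b^{-1/2}$. Since $i\le k+1$,

$$|\hat\ell_i(u)-\ell_i(u)|\le\zeta+2\zeta\sqrt{bi}+bi\zeta^2\le\eta.$$

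(b) Apply (6) with $Y=H$ to the squared regression loss, which gives uniform accuracy $\xi/2$. By Assumption 2, $\mathbb E(g_h-\mathcal TV_{h+1})^2\le2\xi$. Truncating $g_h$ cannot increase this error, because $\mathcal TV_{h+1}\le H-1-h$. Summing over steps and actions gives $\|\Delta\|^2\le2HA\xi=\epsilon\gamma^2/(16R^2)$.

(c) Hoeffding's inequality gives accuracy $\xi$. Since $R\ge1/v$, we have $\xi\le v/8$. ∎

### A.4 Proof of Lemma 4

*Proof.* (a) By Lemma 3(a), a kept coordinate has $\ell_i(u_i)\le\tau-\eta\le1$. Since $b\ge2$, the last term of (2) forces $\|u_i\|^2\le2$.

(b) Suppose that $j>d$ coordinates have been kept, and let $\Sigma$ be their Gram matrix. Then

$$\sum_{i\le j}\ell_i(u_i)=\sum_{i\le j}\langle u_i,Lu_i\rangle+\frac b2\|\Sigma-I\|_F^2 .$$

The right side is invariant under orthogonal transformations of the tuple $(u_1,\dots,u_j)$. The map $a\mapsto\Pi\sum_ia_iu_i$ has rank at most $d$. We may therefore transform the tuple so that $j-d$ of its members lie in the kernel of $\Pi$.

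Drop the off-diagonal terms of the Frobenius norm. Each of those $j-d$ members contributes at least

$$\min_{y\ge0}\big\{\lambda y+\tfrac b2(y-1)^2\big\}=\tau,$$

and the other members contribute nonnegative amounts. Hence $(j-d)\tau\le j(\tau-\eta)$, so $j\le d\tau/\eta\le k$.

(c) Let $i$ be the index of the discarded coordinate. No $u\in\mathcal F$ has $\ell_i(u)\le\tau-4\eta$. Otherwise $\hat\ell_i(u)\le\tau-3\eta$, and $u_i$ would have been kept. By Assumption 1,

$$\ell_i(u)>\tau-5\eta\qquad\text{whenever }\|u\|_\infty\le B.\tag{7}$$

Put $x=\langle f,Lf\rangle+b\sum_{j<i}\langle f,u_j\rangle^2$, and suppose $x\le\lambda-10\eta$. The function $y\mapsto y-y^2/(2b)$ has slope at least $1/2$ on $[0,1]$, so

$$\ell_i\big(\sqrt{1-x/b}\,f\big)=x-\frac{x^2}{2b}\le\tau-5\eta .$$

This contradicts (7). Thus $x>\lambda-10\eta$, and so $b\sum_{j<i}\langle f,u_j\rangle^2>\eta$. The sum has at most $k$ terms, so one of them is at least $\eta/(bk)=\gamma^2$. ∎

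### A.5 Proof of Lemma 5

*Proof.* For every policy $\pi$, the definitions of $V_h$ and $\Delta$ give

$$r-\Delta+P^{\pi_h}V_{h+1}\le V_h\le r+\Delta+P^{\hat\pi_h}V_{h+1}.\tag{8}$$

Integrate the left inequality against $\kappa_h$. Since $V_{h+1}\ge0$ and $\kappa_{h+1}\le\kappa_hP^{\pi_h}$,

$$\kappa_h(V_h)\ge\kappa_h(r-\Delta)+\kappa_{h+1}(V_{h+1}),$$

where the last term is zero for $h=H-1$. Summing over $h$ and using $\kappa_0\le\mu_0$ proves the lower bound. For the upper bound, integrate the right inequality against the law of $s_h$ under $\hat\pi$ and sum over $h$. ∎

### A.6 Proof of Lemma 6

*Proof.* Let $w_j=q^{\pi^j}/\rho$. Either $\|w_j\|^2<2/\eta^3$ or (4) applies. The measure $q^{\pi^j}$ has mass $H$, so in both cases Cauchy–Schwarz gives

$$\|w_j\|^2\le\frac2{\eta^3}+\frac H{11\eta}\sum_sq^{\pi^j}(s)\|\phi(s)\|_2^2 .$$

Sum over $j$, and use (1) together with $\sum_s\rho(s)\|\phi(s)\|_2^2=d_{\mathcal O}(\lambda)\le d$. We obtain

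$$\|\bar q_t/\rho\|^2\le\sum_j\|w_j\|^2\le\frac{2t}{\eta^3}+\frac{2tH^2d}{11\eta^2}\le tC .$$

Finally, $\bar q_t(\mathcal S)=\langle1,\bar q_t/\rho\rangle\le\|\bar q_t/\rho\|$. ∎

### A.7 Proof of Theorem 1

*Proof.* We work on the event of Lemma 3.

(a) Suppose that a round reaches step 4 and that $\rho$ is not an $(M,\epsilon)$-cover. Take $w$ from Lemma 2. Lemma 4(c), applied to $w/\|w\|$, gives a kept coordinate and a sign with $\langle w,\pm u_i\rangle\ge\gamma\|w\|$.

Since $w\ge0$, the reward $r=(\pm u_i)_+/R$ satisfies $\langle w,r\rangle\ge\gamma\|w\|/R$. By Lemmas 5 and 3(b),

$$\mu_0(V_0)\ge\frac{\gamma\|w\|}R-\|w\|\|\Delta\|\ge\frac{3\gamma\|w\|}{4R}\ge\frac{3v}4 .$$

The corresponding score is at least $5v/8$, so the algorithm does not return in this round.

(b) By Lemma 4(b), step 2 never aborts. Suppose that round $t<N$ appends $\hat\pi$. Its score exceeds $v/2$, so $\mu_0(V_0)>3v/8$.

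Let $G=r+\Delta$ for this call to FQI. Then $0\le G\le H$. Lemmas 4(a) and 3(b) give $\|G\|\le2/R$. By Lemmas 5 and 6,

$$\frac{3v}8<q^{\hat\pi}(G)\le H\,(q^{\hat\pi}-\bar q_t)_+(\mathcal S)+\bar q_t(G)\le H\big(\bar q_{t+1}(\mathcal S)-\bar q_t(\mathcal S)\big)+\frac{2\sqrt{NC}}R .$$

The definition of $N$ gives $\sqrt{C/N}\le v/(4H)$. Since $R=4N$, the last term is at most $v/8$. Therefore

$$\bar q_{t+1}(\mathcal S)-\bar q_t(\mathcal S)>\frac v{4H}.$$

If the list reached length $N$, Lemma 6 would give

$$\frac{Nv}{4H}<\bar q_N(\mathcal S)\le\sqrt{NC}\le\frac{Nv}{4H},$$

which is impossible. The algorithm therefore returns with fewer than $N$ options.

(c) Let $J(\pi)$ denote the expected return. Inequality (8) also holds for state-action rewards, with $r$ averaged over the actions of the respective policy. Telescoping gives, for an optimal policy $\pi^*$,

$$J(\pi^*)-J(\hat\pi)\le q^{\pi^*}(\Delta)+q^{\hat\pi}(\Delta).$$

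For any $\pi$, split $q^\pi$ into $\min\{q^\pi,M\rho\}$ and $(q^\pi-M\rho)_+$. The first part has a density of squared norm at most $MH$. The second has mass at most $\epsilon H$ by (a). Since $M\le\epsilon R^2$,

$$q^\pi(\Delta)\le\sqrt{MH}\,\|\Delta\|+\epsilon H^2\le\frac{\epsilon\sqrt H}4+\epsilon H^2 .$$

This proves (c).

Each round uses $O(kH)$ batches of size $n$, and each sample requires at most two episodes. This gives the stated counts. ∎

### A.8 Proof of Proposition 1

*Proof.* Let $P_0$ and $P_1$ be the averages of $\mathcal T_0$ and $\mathcal T_1$ over actions, multiplied by $1-\eta$. By (1), $\rho P_0\le\rho$ and $\rho P_1\le\rho$. Cauchy–Schwarz gives $(P_1f)^2\le\beta P_1(f^2)$, so $\|P_1f\|\le\sqrt\beta\|f\|$. On the hyperplane $\nu(f)=0$, we therefore have

$$\langle f,Lf\rangle\ge(1-\sqrt\beta)\|f\|^2-\langle f,P_0f\rangle .$$

In case (a), $P_0f=0$ on a subspace of codimension at most $d_0$.

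In case (b), the squared Hilbert–Schmidt norm of $P_0$ on $L^2(\rho)$ is

$$\sum_{s,s'}\frac{\rho(s)P_0(s,s')^2}{\rho(s')}\le\sum_{s'}C_0\mu(s')\frac{(\rho P_0)(s')}{\rho(s')}\le C_0 .$$

Hence $\|P_0f\|\le\theta\|f\|$ on a subspace of codimension at most $C_0/\theta^2$.

In each case, $\langle f,Lf\rangle\ge\lambda\|f\|^2$ on the intersection of that subspace with the hyperplane. The min-max principle completes the proof. ∎

### A.9 Proof of Proposition 2

*Proof.* Every $\mathcal TV$ is linear in $\varphi$. Assumption 2 therefore holds for the linear functions of the candidate maps $\varphi$, clipped to $[0,H]$.

For Assumption 1, note that $\nu$ and $\rho$ lie in the span of the coordinates of $\omega$. Write $\rho=\vartheta^\top\omega$, and let $\bar\varphi$ be the average of $\varphi$ over actions. Decompose the loss as $\ell_i(u)=F(\|u\|^2)-y(u)$, where

$$F(x)=x+\tfrac b2(x-1)^2,\qquad y(u)=\langle u,P_{\mathcal O}u\rangle-b\sum_{j<i}\langle u,u_j\rangle^2 .$$

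We have $F\ge1-1/(2b)\ge\tau$ and $y(u)\le\|u\|^2$. The quadratic form $y(u)$ depends only on the inner products of $u$ with the coordinates $z_l$ of

$$z=\big(1,\;\bar\varphi,\;\omega/(\vartheta^\top\omega),\;u_1,\dots,u_{i-1}\big).$$

Let $\mathcal F$ consist of all functions $a_0\operatorname{clip}_{[-B,B]}(a^\top z)$ with $a_0\in[1,1/\eta]$. Here the vectors $a,\vartheta$ and the candidate in $\Phi$ all vary, and division by zero gives zero. These functions are bounded by $R$.

Suppose $\|u\|_\infty\le B$ and $\ell_i(u)\le\tau-5\eta$. Then $y(u)\ge5\eta$ and $\|u\|^2\le2$. Using the true $z$, let $f_T$ minimize

$$\|f\|^2+T\sum_l\langle f-u,z_l\rangle^2\qquad\text{subject to }\|f\|_\infty\le B.$$

The coordinatewise optimality conditions give

$$f_T=\operatorname{clip}_{[-B,B]}\Big(-T\sum_l\langle f_T-u,z_l\rangle z_l\Big).$$

Comparison with $f=u$ shows that $\|f_T\|\le\|u\|$ and that $\langle f_T-u,z_l\rangle\to0$ as $T\to\infty$. For large $T$, therefore,

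$$\|f_T\|^2\ge y(f_T)\ge y(u)-\eta\ge4\eta.$$

The scalar $a_0=\|u\|/\|f_T\|$ lies in $[1,1/\eta]$, so $a_0f_T\in\mathcal F$. Moreover,

$$\ell_i(a_0f_T)=F(\|u\|^2)-a_0^2\,y(f_T)\le\ell_i(u)+\eta .$$

This is the property required by Assumption 1.

It remains to bound the pseudo-dimension. For a fixed candidate, comparing a member of $\mathcal F$ or $\mathcal G$ with a threshold is a Boolean combination of $O(1)$ polynomial conditions of degree $O(1)$ in $O(d_0+k)$ parameters. Such a family has VC dimension at most linear in the number of parameters (Goldberg & Jerrum, 1995). By Sauer's lemma, the union over candidates has pseudo-dimension $O(d_0+k+\log|\Phi|)$.

In a block MDP, the coordinates of $\omega$ are emission distributions with disjoint supports, and $\mu_0$ is a mixture of them. Both $\bar\varphi$ and $\omega/\rho$ are then functions of the latent state, so indicators of the decoded states can replace them in $z$. For $\mathcal G$, use all functions of the decoded state and the action. Its pseudo-dimension is $O(d_0A+\log|\Phi|)$. This is also $O(d_0+k+\log|\Phi|)$ for the default choice $\eta=1/(30A)$ with $d\ge d_0$; for other choices, the block case adds $d_0A$ to $p$. ∎

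### A.10 Proof of Theorem 2

*Proof.* Choose $\alpha\in(1,3/2]$ with $\lambda\le\sigma(1-\sqrt\alpha/A)$. The states are $0,\dots,m$, and $\mu_0(j)\propto\alpha^{-j}$. With probability $1-\sigma$, the state does not change. Otherwise action 1 moves $j<m$ to $j+1$, and every other state-action pair draws a new state from $\mu_0$.

Without the holding probability, the divergence defining $\chi$ is at most $A-1$. Convexity therefore gives $\chi\le\sigma(A-1)$. Repeating action 1 reaches $m$ in expected time at most $m/\sigma$, so Markov's inequality gives the visitation claim in (b).

The stationarity equations have the form

$$\rho(j)=\theta\rho(j-1)+c_1\mu_0(j),\qquad\theta=\frac{(1-\eta)\sigma/A}{\eta+(1-\eta)\sigma}\le\frac1A,$$

where $\rho(-1)=0$ and $c_1>0$ does not depend on $j$. Hence

$$\rho(j)=c_1\mu_0(j)\sum_{l=0}^j(\theta\alpha)^l.$$

Normalization forces $c_1\le1$, and $\theta\alpha\le3/4$. This gives $\rho(m)\le4\alpha^{-m}$ and completes (b). It also gives $\rho(j)\le\alpha\rho(j+1)$.

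If $\mu_0(f)=0$, all restart terms vanish from $\langle f,P_\emptyset f\rangle$. By Cauchy–Schwarz,

$$\langle f,P_\emptyset f\rangle\le(1-\sigma)\|f\|^2+\frac\sigma A\sum_{j<m}\rho(j)|f(j)f(j+1)|\le\Big(1-\sigma+\frac{\sigma\sqrt\alpha}A\Big)\|f\|^2 .$$

The right side is at most $(1-\lambda)\|f\|^2$. Thus at most one eigenvalue lies below $\lambda$, and it is the zero eigenvalue of the constants. ∎

### A.11 Proof of Theorem 3

*Proof.* Let $\Gamma=2/(1-\lambda)^2$ and $K=\lceil2\log_2\Gamma+4\rceil m$. Let $J$ be a power of two with $2(K+1)<J\le4(K+1)$, and set $H=K+2m+2$.

The MDP starts at $x_0$ and contains a path $x_0,\dots,x_K$. The path leads to the root of a complete binary tree with $J$ leaves, and a corridor of $m$ states follows each leaf. At internal tree nodes, the two actions choose a child. Elsewhere, action 1 advances and action 2 returns to $x_0$. Both actions return to $x_0$ from the end of a corridor.

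Let $Z$ consist of the tree and the corridors. For large $m$, its depth is at most $2m$, and $|Z|=O(m^2)$. We add *leaks*: at $x_0$, either action is overridden by a jump to $z\in Z$ with probability

$$\beta(z)=2^{-K}\Gamma^{\operatorname{depth}(z)+1}.$$

The total leak probability is at most $\Gamma|Z|2^{-4m}$, which is at most $2^{-m}$ for large $m$. Every corridor end is therefore reachable within the horizon with probability at least $1-2^{-m}$.

We first bound $d_\emptyset(\lambda)$. Write $\rho=\rho_\emptyset$, and let $y(z)=(1-\eta)\beta(z)\rho(x_0)$ be the stationary flow that leaks into $z$. Since $\rho(x_K)\le2^{-K}\rho(x_0)$, the flow from $x_K$ into the root is at most $y(\text{root})$. Since $\Gamma\ge2$, induction on depth gives

$$y(z)\le\rho(z)\le2y(z)\qquad\text{for all }z\in Z.$$

Consequently, $\rho(\operatorname{parent}(z))\le(2/\Gamma)\rho(z)$ for every nonroot $z\in Z$. For $f$ supported on $Z$, Cauchy–Schwarz gives

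$$\langle f,P_\emptyset f\rangle\le\|f\|\Big(\sum_{z\ne\text{root}}\rho(\operatorname{parent}(z))f(z)^2\Big)^{1/2}\le\sqrt{2/\Gamma}\,\|f\|^2=(1-\lambda)\|f\|^2 .$$

These functions form a subspace of codimension $K+1$, so $d_\emptyset(\lambda)\le K+1$.

The list $\mathcal O$ thus has fewer than $J$ policies. In the absence of leaks, each follows a single trajectory. That trajectory enters at most one corridor, because $H\le2K$. Choose a corridor entered by none of these trajectories, and let $s$ be its last state.

An episode that samples $\rho_{\mathcal O}$ contains a leak with probability at most $(H+1/\eta)2^{-m}$. Without a leak, it can end at $s$ only if its last $m-1$ actions are uniformly random and all equal action 1. Hence

$$\rho_{\mathcal O}(s)\le(H+1/\eta+2)\,2^{-m}=O(m2^{-m}).\qquad∎$$
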